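# Hidden cell variables and the minimal coupling order of weighted coupled cell networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupling order of a network model counts how many in-neighbors act jointly on a cell. We determine how far it can be lowered when the network is left unchanged and each cell may carry finitely many hidden variables. We assume real weights, a compact state manifold, and oracle components that are smooth in the states and the weights. The networks may have any size, but the list of input weights of each cell comes from a fixed finite set. Let $\zeta$ be the largest number of disjoint nonempty zero-sum subsets in one of these lists. We prove that every such model, even one of infinite coupling order, is exactly the dynamics on the global attractor of a model of coupling order at most $\max\{1,\zeta\}$. The new model is the same for all of these networks. On every compact state manifold of positive dimension, some model requires this order. In particular, additive coupling suffices for all models if and only if $\zeta\le 1$, and coupling of Pecora–Carroll form suffices if and only if $\zeta=0$, as happens for positive weights.

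**Key words.** Coupled cell networks, coupling order, higher-order interactions, invariant manifolds, smooth composite functions

**AMS subject classifications.** 34C45, 34C20, 26E10, 41A63

## 1. Introduction

The theory of coupled cell networks (CCNs) [24] studies the vector fields that are compatible with a given network. Sequeira, Aguiar and Hespanha [22] extended it to weighted edges through *oracle components*, which prescribe the response of a cell to every finite in-neighborhood. In [23] the same authors decomposed an oracle component according to the number of in-neighbors that act jointly. This gave the notion of *coupling order*, together with a parametrization of the components whose order is finite.

Most models in use are additive, that is, of order one. Many have the still narrower form
$$\dot z_c=G_0(z_c)+\sum_{c'}w_{cc'}\,G_1(z_{c'})\tag{1.1}$$
of Pecora and Carroll [18]. One motivation given in [23] is the possibility that additive systems are degenerate and miss phenomena that other admissible systems display. We ask whether this remains possible when only part of the state of each cell is observed.

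In fixed variables, the order of interaction is a property of the vector field [20]. It is known that non-pairwise terms appear in asymptotic reductions, such as phase reduction [3] and the elimination of fast adaptive weights [12]. There are also exact reformulations of higher-order models, discussed in [2]. These keep multivariate functions at the nodes [19], use edge weights that generally depend on the states of whole groups [14], or introduce variables on hyperedges, generally infinitely many [13]. In this work the network and its constant weights are kept, and the cells remain identical and finite-dimensional.

Under the assumptions below, the answer depends on one integer. Let $\zeta$ be the largest number of disjoint sets of inputs to a cell whose weights cancel. **Hidden cell variables lower the coupling order of every model to at most $\max\{1,\zeta\}$, and for some models they cannot lower it further** (Theorem 5.3). The original flow is reproduced exactly, on a manifold that attracts all solutions exponentially. Thus, for positive weights, every such flow already occurs in a system of the form (1.1) on the same network. By contrast, cells with $k$ inputs of weight $1$ and $k$ inputs of weight $-1$ support couplings of order $k$ that no finite number of hidden variables can remove.

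The main step is a decomposition of oracle components through finitely many weighted moments of the in-neighborhood. For equal weights it follows from the theorems of Glaeser [10] and Schwarz [21] on smooth invariants. Continuous representations by sums are familiar in machine learning [25], and injective moment maps are known for signed measures [1]. Differential equations require a smooth outer function, which injectivity does not provide. Unequal weights also leave no group to which Schwarz's theorem could be applied.

The condition $\zeta=0$ is known in algebra, where it characterizes finite generation of the algebra of weighted power sums [9, Proposition 3.1]. Berele [5] showed that long products of these sums can always be shortened. We treat smooth functions and all values of $\zeta$.

Our dynamical construction borrows constraint stabilization [4] and dynamic extension [11] from mechanics and control. The lower bound resembles Brockett's separability criterion for Volterra kernels [8], and it uses a lemma of Naslund on partition rank [17].

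Throughout, the weights are real, the state manifold is compact, and smooth means $C^\infty$ jointly in states and weights. The lists of input weights range over a finite set, and one new model must serve all networks built from those lists. The lower bound concerns exact smooth realizations in this sense. It does not exclude approximations, or realizations tailored to one particular network.

Section 2 gives the definitions. Section 3 establishes the decomposition through moments. Section 4 converts it into a dynamical system of low coupling order, and Section 5 shows that this order is minimal. Two lemmas of Section 3 are proved in Appendix A.

## 2. Weighted CCNs and realizations

### 2.1. Smooth oracle components

We consider one cell type and weights in the monoid $(\mathbb R,+)$. The state set $\mathbb X$ is a compact smooth manifold without boundary, embedded in $[-1,1]^d$.

An oracle component [22, 23] assigns a vector $\hat f(x;\mathbf w,\mathbf x)\in T_x\mathbb X\subseteq\mathbb R^d$ to a state $x$ and to finite lists of input weights $\mathbf w$ and input states $\mathbf x$. Its value is unchanged by permuting the inputs, deleting an input of weight zero, or merging two inputs of equal state and adding their weights. Equivalently, it depends on the inputs only through the signed measure
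$$\mu=\sum_c w_c\,\delta_{x_c},\tag{2.1}$$
and we also write $\hat f(x;\mu)$. An *atom* of $\mu$ is a point of nonzero mass. We call $\hat f$ **smooth** if, for each number of inputs, it is smooth in $(x,\mathbf w,\mathbf x)$.

By [23], $\hat f$ is the sum, over the subsets $\mathbf s$ of its inputs, of the coupling components
$$f^{|\mathbf s|}(x;\mathbf w_{\mathbf s},\mathbf x_{\mathbf s})=\sum_{\mathbf s'\subseteq\mathbf s}(-1)^{|\mathbf s|-|\mathbf s'|}\hat f(x;\mathbf w_{\mathbf s'},\mathbf x_{\mathbf s'}).$$
It has **coupling order** at most $r$ if $f^k=0$ for all $k>r$. This is the case for any sum of expressions
$$\int K(x;y_1,\dots,y_k)\,d\mu^{k}=\sum_{c_1,\dots,c_k}w_{c_1}\cdots w_{c_k}K(x;x_{c_1},\dots,x_{c_k}),\qquad k\le r,\tag{2.2}$$
since each summand involves at most $r$ inputs. For $k=0$ the expression means $K(x)$.

On a network with cell set $\mathcal C$ and in-adjacency matrix $(w_{cc'})$, the component $\hat f$ defines the system
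$$\dot x_c=\hat f(x_c;\mu_c),\qquad \mu_c=\sum_{c'}w_{cc'}\delta_{x_{c'}}.\tag{2.3}$$

### 2.2. Input patterns

A **pattern** is a finite list of nonzero real numbers. We fix a finite set $\mathcal W$ of patterns, of maximal length $n\ge1$. A **$\mathcal W$-measure** is a measure (2.1) with $\mathbf w\in\mathcal W$, where the points $x_c$ may coincide. A **$\mathcal W$-network** is a finite network in which the weights of the edges entering each cell form a pattern in $\mathcal W$. Self-loops and parallel edges are allowed. Every finite network with real weights is a $\mathcal W$-network for some $\mathcal W$.

**Definition 2.1.** The **cancellation number** $\zeta$ of $\mathcal W$ is the largest $k\ge0$ for which some $\mathbf w\in\mathcal W$ has pairwise disjoint nonempty sets of indexes $S_1,\dots,S_k$ with $\sum_{c\in S_j}w_c=0$ for every $j$. □

**Example 2.2.** Positive weights give $\zeta=0$, and so do generic real weights. A nonzero row of the Laplacian of a positively weighted graph gives $\zeta=1$. A pattern with $k$ entries $1$ and $l$ entries $-1$ gives $\zeta=\min\{k,l\}$. □

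### 2.3. Realizations

**Definition 2.3.** A smooth oracle component $\hat g$ with state set $\mathbb X\times\mathbb R^q$ is a **realization** of $\hat f$ over $\mathcal W$ if every $\mathcal W$-network admits a smooth map $\Psi\colon\mathbb X^{\mathcal C}\to(\mathbb R^q)^{\mathcal C}$ with the following properties.

1. If $\mathbf x(t)$ solves (2.3), then $(\mathbf x(t),\Psi(\mathbf x(t)))$ solves the system defined by $\hat g$ on the same network.
2. All solutions of the latter system exist for $t\ge0$. Their distance to the graph $\mathcal N$ of $\Psi$ tends to zero, uniformly over bounded sets of initial conditions.

The realization has **Pecora–Carroll form** if $\hat g(z;\mathbf w,\mathbf z)=G_0(z)+\sum_cw_cG_1(z_c)$, with $G_0,G_1$ smooth maps into $\mathbb R^{d+q}$. □

The manifold $\mathcal N$ is the global attractor, as the next lemma records.

**Lemma 2.4.** The manifold $\mathcal N$ is the union of the solutions that are defined and bounded for all $t\in\mathbb R$. □

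*Proof.* Since $\mathbb X$ is compact, property 1 gives such a solution through each point of $\mathcal N$. Conversely, let $\mathbf z(t)$ be such a solution. The point $\mathbf z(t)$ is reached in time $T$ from $\mathbf z(t-T)$, which lies in a fixed bounded set. Let $T\to\infty$ and use property 2. ∎

## 3. Decomposition through moments

For a multi-index $\alpha\in\mathbb N_0^d$, put $m_\alpha(\mu)=\int y^\alpha\,d\mu(y)$. Let $\mathbf m_L(\mu)$ be the vector of the moments with $|\alpha|\le L$. We first indicate why $\zeta$ enters.

**Example 3.1.** For $\mu=\delta_{x_1}-\delta_{x_2}$, all moments vanish when $x_1=x_2$. They therefore lose the position at which the two inputs cancel. For the pattern $(1,-1,1,-1)$, two positions can be lost at once. □

The next theorem shows that one integration for each lost position is enough.

**Theorem 3.2.** There is an integer $L$, depending only on $\mathcal W$ and $d$, with the following property. For every smooth oracle component $\hat f$ on the compact manifold $\mathbb X$, there are smooth $\mathbb R^d$-valued maps $H_0,\dots,H_\zeta$ such that
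$$\hat f(x;\mu)=\sum_{k=0}^{\zeta}\int H_k\big(x,\mathbf m_L(\mu);y_1,\dots,y_k\big)\,d\mu^k\tag{3.1}$$
for all $x\in\mathbb X$ and all $\mathcal W$-measures $\mu$ on $\mathbb X$. □

The proof rests on two lemmas, which are proved in Appendix A. The first replaces $\hat f$ by integrals, with no control on their multiplicity.

**Lemma 3.3.** On $\mathcal W$-measures, every smooth oracle component agrees with a finite sum of expressions (2.2) with smooth kernels. □

The second removes the integrations in excess of $\zeta$. Put $s=\zeta+1$. Let $V$ be the set of points $(\mathbf m_{3n}(\mu),y_1,\dots,y_s)$, where $\mu=\sum w_c\delta_{x_c}$ is a $\mathcal W$-measure with all $x_c\in[-1,1]^d$, and each $y_j$ is one of the points $x_c$.

**Lemma 3.4.** There is an integer $E$, depending only on $\mathcal W$ and $d$, with the following property. Every smooth function $K(m,y_1,\dots,y_s,\theta)$, with a parameter $\theta$ in any Euclidean space, is a sum of smooth functions
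$$K=A_0+A_1+\dots+A_s,$$
where $A_0$ vanishes whenever $(m,y_1,\dots,y_s)\in V$, and $A_j$ is a polynomial in $y_j$ of degree at most $E$ for $j\ge1$. □

*Proof of Theorem 3.2.* Take $L=\max\{3n,E\}$. Extend the kernels of Lemma 3.3 smoothly to the ambient Euclidean spaces. Then, on $\mathcal W$-measures, $\hat f$ is a finite sum of terms
$$\int K\big(x,\mathbf m_L(\mu);y_1,\dots,y_k\big)\,d\mu^k .$$
Suppose that $k\ge s$ in one of them. Apply Lemma 3.4 to each component of $K$, with $\theta$ consisting of $x$, the moments of degree greater than $3n$, and $y_{s+1},\dots,y_k$.

The integral of $A_0$ is zero. For $j\ge1$, write $A_j=\sum_{|\alpha|\le E}y_j^\alpha A_{j,\alpha}$, with smooth coefficients independent of $y_j$. Integration in $y_j$ replaces $y_j^\alpha$ by $m_\alpha(\mu)$, which is an entry of $\mathbf m_L(\mu)$. The term has become a sum of terms of the same kind with $k-1$ integrations. Repeating this gives (3.1). ∎

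## 4. Realization with hidden variables

The right side of (3.1) can have infinite coupling order, because it is nonlinear in the moments. We now let each cell store the moments of its in-neighborhood.

**Example 4.1.** Consider $\dot x_c=f^0(x_c)+F(\sum_{c'}w_{cc'}x_{c'})$ on the real line. For $F=\exp-1$ its coupling order is infinite [23]. The system
$$\dot x_c=f^0(x_c)+F(m_c),\qquad \dot m_c=-\lambda m_c+\sum_{c'}w_{cc'}\big[f^0(x_{c'})+F(m_{c'})+\lambda x_{c'}\big]$$
has the form (1.1). The error $e_c=m_c-\sum_{c'}w_{cc'}x_{c'}$ obeys $\dot e_c=-\lambda e_c$, and the original equations hold where the errors vanish. □

This works because each cell can compute its velocity from its own state. When (3.1) contains integrations, the velocity has to be stored as well. Its derivatives then contain products of a $\zeta$-fold sum with a further sum over the inputs, which have order $\zeta+1$. We avoid this increase by also storing the coefficient of the highest derivative of the moments.

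**Theorem 4.2.** Every smooth oracle component on the compact manifold $\mathbb X$ has a realization over $\mathcal W$ of coupling order at most $\max\{1,\zeta\}$. If $\zeta=0$, it has one of Pecora–Carroll form. The number $q$ of hidden variables depends only on $\mathcal W$ and $d$. The convergence to $\mathcal N$ can be made exponential at any prescribed rate. □

This follows at once from Theorem 3.2 and the next lemma.

**Lemma 4.3.** Suppose that $\phi\colon\mathbb X\to\mathbb R^N$ and $H_0,\dots,H_r$ are smooth, and that on $\mathcal W$-measures
$$\hat f(x;\mu)=\sum_{k=0}^r\int H_k\Big(x,\int\phi\,d\mu;\,y_1,\dots,y_k\Big)d\mu^k .\tag{4.1}$$
For every $\lambda>0$, $\hat f$ has a realization over $\mathcal W$ whose solutions approach $\mathcal N$ as $O(e^{-\lambda t/2})$. If $r=0$, it has Pecora–Carroll form and $q=N$. If $r\ge1$, it has coupling order at most $r$ and $q=2d+2N+dN$. □

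*Proof.* Let $\Pi(x)$ be the orthogonal projection onto $T_x\mathbb X$, and put $M_c=\sum_{c'}w_{cc'}\phi(x_{c'})$.

*The case $r=0$.* Put $u(x,m)=\Pi(x)H_0(x,m)$ and take
$$\dot x_c=u(x_c,m_c),\qquad \dot m_c=-\lambda m_c+\sum_{c'}w_{cc'}\big[D\phi(x_{c'})\,u(x_{c'},m_{c'})+\lambda\phi(x_{c'})\big].$$
Then $\frac{d}{dt}(m_c-M_c)=-\lambda(m_c-M_c)$, and $\Psi_c=M_c$ has the required properties.

*The equations for $r\ge1$.* A cell has state $z=(x,v,a,m,p,b)$, where $v,a\in\mathbb R^d$, $m,p\in\mathbb R^N$, and $b$ is a $d\times N$ matrix. Choose a smooth compactly supported map $\sigma\colon\mathbb R^d\to\mathbb R^d$ that is the identity on the compact set of values of $\hat f$ on $\mathcal W$-measures. The first three equations are uncoupled:
$$\dot x_c=\Pi(x_c)\sigma(v_c),\qquad \dot v_c=a_c,\qquad \dot m_c=p_c .\tag{4.2}$$
They make $\dot x_c$, $\ddot x_c$ and $\dot m_c$ smooth functions of $z_c$ alone.

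Let $\mathcal P_j$ be the class of sums of expressions (2.2), in the enlarged states, with smooth kernels and at most $j$ integrations. Define
$$\Phi_c=\sum_{k=0}^r\int H_k(x_c,m_c;y_1,\dots,y_k)\,d\mu_c^k,\qquad \Gamma_c=\frac{\partial\Phi_c}{\partial m_c}.$$
From now on we omit the index $c$. Differentiating by means of (4.2), we find that $M,\dot M,\ddot M\in\mathcal P_1$ and $\Phi,\dot\Phi,\Gamma,\dot\Gamma\in\mathcal P_r$. The only derivative in $\ddot\Phi$ that (4.2) does not determine is $\ddot m=\dot p$. Thus
$$\ddot\Phi=\Gamma\dot p+\Theta,\qquad\Theta\in\mathcal P_r .$$
Put $J=\ddot M-2\lambda(p-\dot M)-\lambda^2(m-M)\in\mathcal P_1$. We complete the system by
$$\begin{aligned}\dot p&=J,\\ \dot b&=\dot\Gamma-\lambda(b-\Gamma),\\ \dot a&=bJ+\Theta-2\lambda(a-\dot\Phi)-\lambda^2(v-\Phi).\end{aligned}\tag{4.3}$$
Since $b$ belongs to the state of the receiving cell, $bJ\in\mathcal P_1$. All right sides therefore lie in $\mathcal P_r$. They define a smooth oracle component of coupling order at most $r$ that does not depend on the network.

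*The invariant manifold.* The errors $e_1=m-M$, $e_2=b-\Gamma$ and $e_3=v-\Phi$ satisfy
$$\Big(\frac d{dt}+\lambda\Big)^2e_1=0,\qquad \Big(\frac d{dt}+\lambda\Big)e_2=0,\qquad \Big(\frac d{dt}+\lambda\Big)^2e_3=e_2J.\tag{4.4}$$
The values of $(x,e_1,e_3,\dot e_1,e_2,\dot e_3)$ at all cells form global smooth coordinates on the phase space. Indeed, they determine $m,v,p,b,a$ successively. The set $\mathcal N$ where the five error coordinates vanish is thus a smooth graph over $\mathbb X^{\mathcal C}$, and it is invariant by (4.4). On $\mathcal N$ we have $m=M$, so (4.1) gives $v=\Phi=\hat f(x;\mu)$. Hence $\dot x=\hat f(x;\mu)$ there.

*Attraction.* Fix a network and a bounded set of initial conditions. By (4.4), $e_1$ and $\dot e_1$ are $O(e^{-\lambda t/2})$, and $e_2=O(e^{-\lambda t})$, for as long as the solution exists.

The map $\Pi(x)\sigma(v)$ and its derivatives are bounded. Hence $M,\dot M,m,p$ are bounded, and so are $\Phi$ and $\dot\Phi$. Let $\mathbf e$ collect $e_3$ and $\dot e_3$ over all cells. The quantity $\ddot M$ grows at most linearly in the variables $a=\dot\Phi+\dot e_3$, so $|J|\le C(1+|\mathbf e|)$. Variation of constants in (4.4) gives
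$$e^{\lambda t/2}|\mathbf e(t)|\le C+C\int_0^te^{-\lambda\tau/2}\big(1+|\mathbf e(\tau)|\big)\,d\tau .$$
By Gronwall's inequality the left side is bounded, uniformly over the initial conditions. All solutions therefore exist for $t\ge0$ and approach $\mathcal N$ at the stated rate. ∎

**Remark 4.4.** Sections 3 and 4 allow $\mathbb X$ to have several components, of different dimensions. Theorem 4.2 therefore covers several cell types, with one component for each type.

It also covers any bounded box of a Euclidean state set. Place the box in a torus, and compose every state argument of $\hat f$ with a smooth map from the torus to Euclidean space that is the identity on the box. This gives a smooth oracle component on the torus that agrees with $\hat f$ on the box. □

## 5. Minimal coupling order

We now show that the order in Theorem 4.2 cannot be lowered. No rate of attraction is assumed, and the number of hidden variables is arbitrary but finite.

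**Theorem 5.1.** Let the compact manifold $\mathbb X$ have positive dimension, and let $\zeta\ge1$. There is a smooth oracle component of coupling order $\zeta$ that has no realization over $\mathcal W$ of Pecora–Carroll form. If $\zeta\ge2$, it has no realization over $\mathcal W$ of coupling order less than $\zeta$. □

Call a function of $k$ variables a *split product* if it is a function of a nonempty proper subset of the variables times a function of the remaining ones. We require the following result.

**Lemma 5.2** (Naslund [17]). Let $A$ be a finite set and $k\ge2$. Suppose that $T\colon A^k\to\mathbb R$ is nonzero exactly at the points $(i,\dots,i)$. Then $T$ is not a sum of fewer than $|A|$ split products. □

*Proof of Theorem 5.1.* Choose $\mathbf w\in\mathcal W$ with disjoint nonempty zero-sum sets $S_1,\dots,S_\zeta$, and mark an index $c_j\in S_j$ for each $j$.

*The model.* Take two small coordinate boxes $U_0,U_1\subset\mathbb X$ with disjoint closures. Let $f^0$ be a smooth vector field that vanishes on $U_0$ and is the first coordinate field on $U_1$. Let $Y\subset U_1$ be an open segment in the first coordinate direction, identified with an interval.

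Choose smooth functions $\beta_1,\beta_2,\dots$ supported in $U_1$, whose restrictions to $Y$ are nonzero and have pairwise disjoint compact supports. Choose nonzero smooth vector fields $\xi_1,\xi_2,\dots$ supported in $U_0$. We take them all equal if $\zeta\ge2$, and with pairwise disjoint supports if $\zeta=1$. After rescaling the $\beta_i$, the series $\sum_i\xi_i(x)\beta_i(y_1)\cdots\beta_i(y_\zeta)$ converges in $C^\infty$. Then
$$\hat f(x;\mu)=f^0(x)+\sum_{i\ge1}\xi_i(x)\Big(\int\beta_i\,d\mu\Big)^{\zeta}\tag{5.1}$$
is smooth and has coupling order $\zeta$. Suppose that $\hat g$ is a realization of it, with hidden variable $\eta\in\mathbb R^q$.

*Two networks.* The *loop* has one cell, whose input edges have pattern $\mathbf w$ and are all self-loops. Let $\psi$ be the map that Definition 2.3 provides for it. The *star* has a hub with pattern $\mathbf w$, whose input edges come from distinct leaves. Each leaf is a copy of the loop. Since $\xi_i\beta_i=0$, each leaf obeys $\dot x=f^0(x)$.

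By Lemma 2.4 applied to the loop, on the attractor of the star a leaf in state $x$ has hidden state $\psi(x)$. Suppose that all leaves in $S_j$ share a state. They then share their hidden state, stay synchronized, and cancel in the input of the hub. Replace their common trajectory by any other bounded entire solution of the loop. The result is again a bounded entire solution of the star, and so it lies in the attractor. Therefore *the hidden state of the hub does not depend on the common state of the leaves in $S_j$*.

*The invariance equations.* Place the hub at $x\in U_0$, and the leaves outside $\bigcup_jS_j$ at a fixed point of $U_0$. Place leaf $c_j$ at $y_j+t_j\in Y$ and the other leaves of $S_j$ at $y_j\in Y$. Then $\dot y_j=1$ and $\dot t_j=0$, and the hub has velocity
$$F(x,\mathbf y,\mathbf t)=\sum_i\xi_i(x)\Big(\sum_jw_{c_j}\big[\beta_i(y_j+t_j)-\beta_i(y_j)\big]\Big)^\zeta .$$
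Write $\Psi(x,\mathbf y,\mathbf t)$ for its hidden state on the attractor. Write $g(x,\eta,\mathbf y,\mathbf t)$ for the value of $\hat g$ at a hub in state $(x,\eta)$, when each leaf has its hidden state given by $\psi$. With $\mathcal D=\sum_j\partial/\partial y_j$, invariance means that
$$\big(F,\ \mathcal D\Psi+\partial_x\Psi\,F\big)=g(x,\Psi,\mathbf y,\mathbf t).\tag{5.2}$$

For $I\subseteq\{1,\dots,\zeta\}$, let the subscript $I$ denote the derivative $\prod_{j\in I}\partial/\partial t_j$ at $\mathbf t=0$. Let the subscript $*$ stand for the full set. When $t_j=0$, neither $\Psi$ nor $g$ depends on $y_j$. Hence $\Psi_I$ and $g_I$ depend on $\mathbf y$ only through $(y_j)_{j\in I}$. Moreover, $F_I=0$ for every proper subset $I$, and
$$F_*=\zeta!\,w_{c_1}\cdots w_{c_\zeta}\sum_i\xi_i(x)\,\beta_i'(y_1)\cdots\beta_i'(y_\zeta).\tag{5.3}$$

Fix $x$. Let $\mathcal L$ be the space of finite sums of split products of smooth functions on $Y^\zeta$, with $\mathcal L=0$ if $\zeta=1$. This space is invariant under $\mathcal D$.

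Apply the full mixed derivative to (5.2). By the chain rule, the right side becomes $g_*+\partial_\eta g_\emptyset\Psi_*$ plus terms
$$\partial_\eta^k g_{I_0}[\Psi_{I_1},\dots,\Psi_{I_k}],\qquad k\ge1.$$
Here the derivatives of $g$ are evaluated at $(x,\Psi_\emptyset(x))$. The sets $I_0,\dots,I_k$ are disjoint and cover all indexes, and $I_1$ is nonempty and proper. The components of these further terms lie in $\mathcal L$. Writing $g=(g^x,g^\eta)$, we obtain, componentwise modulo $\mathcal L$,
$$F_*\equiv B_1\Psi_*+g^x_*,\qquad \mathcal D\Psi_*+B_2F_*\equiv B_3\Psi_*+g_*^\eta ,$$
where the matrices $B_1,B_2,B_3$ depend only on $x$. With $B=B_3-B_2B_1$, this gives
$$\mathcal D\Psi_*\equiv B\Psi_*+g^\eta_*-B_2g^x_*.$$

Let $\chi$ be the characteristic polynomial of the $q\times q$ matrix $B$. Let $\mathcal R$ be the span of the components of $g_*,\mathcal Dg_*,\dots,\mathcal D^qg_*$. Iterating the last congruence gives $\mathcal D^k\Psi_*\equiv B^k\Psi_*$ modulo $\mathcal L+\mathcal R$ for $k\le q$. By the Cayley–Hamilton theorem,
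$$\text{every component of }\chi(\mathcal D)F_*\text{ lies in }\mathcal L+\mathcal R.\tag{5.4}$$

The functions $T_i=\chi(\mathcal D)\big[\beta_i'(y_1)\cdots\beta_i'(y_\zeta)\big]$ are supported in $(\operatorname{supp}\beta_i|_Y)^\zeta$. None of them is zero. Indeed, along a line of direction $(1,\dots,1)$, the equation $\chi(\mathcal D)u=0$ is a linear ordinary differential equation with no nonzero compactly supported solution.

*The case $\zeta\ge2$.* Suppose that $\hat g$ has coupling order less than $\zeta$, which includes the Pecora–Carroll form. Each nonzero coupling component then misses some marked leaf. Hence $g_*=0$ and $\mathcal R=0$.

Choose $x$ with $\xi_1(x)\neq0$. By (5.3) and (5.4), $T=\sum_iT_i$ is a sum of finitely many split products, say $R$ of them. For $i=1,\dots,R+1$, pick $\mathbf y^i$ with $T_i(\mathbf y^i)\ne0$. The function
$$(i_1,\dots,i_\zeta)\mapsto T\big(y_1^{i_1},\dots,y_\zeta^{i_\zeta}\big)$$
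is nonzero exactly on the diagonal of $\{1,\dots,R+1\}^\zeta$. It is also a sum of $R$ split products, contrary to Lemma 5.2.

*The case $\zeta=1$.* Suppose that $\hat g$ has Pecora–Carroll form. Then $g_*=w_{c_1}\frac d{dy}G_1(y,\psi(y))$, so the finite-dimensional space $\mathcal R$ does not depend on $x$. For each $i$, choose $x$ with $\xi_i(x)\ne0$. By (5.4), $\mathcal R$ contains a nonzero function supported in $\operatorname{supp}\beta_i|_Y$. These functions are linearly independent, which is a contradiction. ∎

We can now state the classification.

**Theorem 5.3.** Let $\mathbb X$ be a compact manifold of positive dimension. Let $\mathcal W$ be a finite set of real patterns, not all empty, with cancellation number $\zeta$.

1. The least $r$ such that every smooth oracle component on $\mathbb X$ has a realization over $\mathcal W$ of coupling order at most $r$ is $\max\{1,\zeta\}$.
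2. The following are equivalent:
   - (a) $\zeta=0$.
   - (b) Every smooth oracle component on $\mathbb X$ has the form $H_0(x,\int\phi\,d\mu)$ on $\mathcal W$-measures, for some smooth $H_0$ and some smooth $\phi$ with finitely many components.
   - (c) Every smooth oracle component on $\mathbb X$ has a realization over $\mathcal W$ of Pecora–Carroll form. □

*Proof.* The upper bound in item 1 is Theorem 4.2. For $\zeta\ge2$, the lower bound is Theorem 5.1. It remains to exclude order zero. In a realization of order zero, the hub of a star with nonempty pattern obeys the same equation as the loop. By Lemma 2.4, its velocity on the attractor depends only on its own state. This fails for $\hat f=\xi(x)\int\beta\,d\mu$ with $\xi\ne0$ and $\beta$ nonconstant.

In item 2, Theorem 3.2 gives (a)⇒(b), Lemma 4.3 gives (b)⇒(c), and Theorem 5.1 gives (c)⇒(a). ∎

**Remark 5.4.** By Lemma 4.3, the component (5.1) has no representation (4.1) with $r<\zeta$. The number of integrations in Theorem 3.2 is therefore optimal, even if the monomials are replaced by arbitrary smooth functions. □

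## 6. Conclusion

For smooth models with real weights, compact state manifolds and finitely many input patterns, the coupling order that can survive the addition of hidden cell variables is $\max\{1,\zeta\}$. When no inputs can cancel, every admissible flow of this kind is the attractor dynamics of a Pecora–Carroll system on the same network. Order $k\ge2$ is unavoidable for some models exactly when a pattern contains $k$ disjoint groups of inputs that cancel. Our proof gives no explicit bound on the number of hidden variables, and we leave its optimal value open.

## References

[1] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, *Neural injective functions for multisets, measures and graphs via a finite witness theorem*, arXiv:2306.06529 (2023).

[2] A. Arenas, F. Battiston, and A. Gabrielli, *When higher-order interactions matter: reducibility, parsimony, and microscopic organization*, arXiv:2609.20039 (2026).

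[3] P. Ashwin and A. Rodrigues, *Hopf normal form with $S_N$ symmetry and reduction to systems of nonlinearly coupled phase oscillators*, Physica D, 325 (2016), pp. 14–24.

[4] J. Baumgarte, *Stabilization of constraints and integrals of motion in dynamical systems*, Comput. Methods Appl. Mech. Engrg., 1 (1972), pp. 1–16.

[5] A. Berele, *Integrality and specialized symmetric functions*, arXiv:2508.08018 (2025).

[6] E. Bierstone, *Differentiable functions*, Bol. Soc. Brasil. Mat., 11 (1980), pp. 139–189.

[7] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[8] R. W. Brockett, *Volterra series and geometric control theory*, Automatica, 12 (1976), pp. 167–176.

[9] P. Etingof and E. Rains, *On Cohen–Macaulayness of algebras generated by generalized power sums*, with an appendix by M. Feigin, arXiv:1507.07485 (2015).

[10] G. Glaeser, *Fonctions composées différentiables*, Ann. of Math., 77 (1963), pp. 193–209.

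[11] A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.

[12] C. Kuehn and F. Murphy, *Emergent higher-order structure from fast adaptive networks*, arXiv:2603.19382 (2026).

[13] L. Lacasa, *On the equivalence between nonlinear graph-based dynamics and linear dynamics on higher-order networks*, arXiv:2602.21727 (2026).

[14] J. Llabrés, R. Toral, M. San Miguel, and F. Vázquez, *Reducibility of higher-order to pairwise interactions: Social impact models on hypergraphs*, Phys. Rev. Research, 8 (2026), 023250.

[15] B. Malgrange, *Ideals of Differentiable Functions*, Oxford University Press, 1966.

[16] J. N. Mather, *Stability of $C^\infty$ mappings: I. The division theorem*, Ann. of Math., 87 (1968), pp. 89–104.

[17] E. Naslund, *The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$*, J. Combin. Theory Ser. A, 174 (2020), 105190.

[18] L. M. Pecora and T. L. Carroll, *Master stability functions for synchronized coupled systems*, Phys. Rev. Lett., 80 (1998), pp. 2109–2112.

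[19] T. P. Peixoto, L. Peel, T. Gross, and M. De Domenico, *Graphs are maximally expressive for higher-order interactions*, arXiv:2602.16937 (2026).

[20] C. Rommens, P. Traversa, G. Ferraz de Arruda, and Y. Moreno, *Beyond expressiveness in pairwise and higher-order models*, arXiv:2609.26031 (2026).

[21] G. W. Schwarz, *Smooth functions invariant under the action of a compact Lie group*, Topology, 14 (1975), pp. 63–68.

[22] P. M. Sequeira, A. P. Aguiar, and J. Hespanha, *Commutative monoid formalism for weighted coupled cell networks and invariant synchrony patterns*, SIAM J. Appl. Dyn. Syst., 20 (2021), pp. 1485–1513.

[23] P. Sequeira, J. P. Hespanha, and A. P. Aguiar, *Decomposition of admissible functions in weighted coupled cell networks*, SIAM J. Appl. Dyn. Syst., 22 (2023).

[24] I. Stewart, M. Golubitsky, and M. Pivato, *Symmetry groupoids and patterns of synchrony in coupled cell networks*, SIAM J. Appl. Dyn. Syst., 2 (2003), pp. 609–646.

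[25] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola, *Deep sets*, arXiv:1703.06114 (2017).

## Appendix A. Intermediate results used in Theorem 3.2

A smooth function is *flat* on a set if it vanishes there together with all its derivatives. We use three classical facts.

**(N)** Let $Z$ be a finite union of images of complex affine spaces under polynomial maps. By Chevalley's theorem, its Euclidean closure $\overline Z$ is an algebraic set. Suppose that a polynomial $P$ vanishes at the common zeros in $\overline Z$ of polynomials $\rho_i$. By the Nullstellensatz, $P^N=\sum_iR_i\rho_i$ on $Z$ for some $N$ and some polynomials $R_i$. If $P$ and the $\rho_i$ are real, taking real parts gives such an identity with real $R_i$ at the real points of $Z$.

**(Ł)** Let $A$ and $B$ be closed semialgebraic subsets of a Euclidean space. A smooth function flat on $A\cap B$ is the sum of one flat on $A$ and one flat on $B$. If $B$ is nonempty and contains the zeros of a polynomial $h$, then on each compact set $|h|\ge c\operatorname{dist}(\cdot,B)^N$ for some $c,N>0$. These statements follow from Łojasiewicz's inequality [7, Section 2.6] and the gluing theorem for regularly situated sets [15, Chapter I].

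**(M)** Every $K\in C^\infty(\mathbb R)$ can be written as
$$K(t)=\big(t^p+u_1t^{p-1}+\dots+u_p\big)\,Q(t,\mathbf u)+\sum_{i<p}R_i(\mathbf u)\,t^i ,$$
with $Q$ and $R_i$ smooth for all $t\in\mathbb R$ and $\mathbf u\in\mathbb R^p$, and depending linearly and continuously on $K$ [16, 6]. When $K$ depends smoothly on parameters, these operators commute with derivatives in the parameters.

To apply (N), we need to describe limits of moments when the points are complex and may escape to infinity. Coordinates of a point are denoted by superscripts.

**Lemma A.1.** Consider a sequence of $\mathcal W$-measures $\mu=\sum w_c\delta_{x_c}$ on $\mathbb C^d$ along which $\mathbf m_{3n}(\mu)\to\bar m$. Pass to a subsequence on which $\mathbf w$ is fixed and each $x_c$ either converges to a point $\bar x_c$ or has a coordinate tending to infinity. Let $\nu=\sum w_c\delta_{\bar x_c}$, summed over the convergent points. Then $\bar m_\alpha=m_\alpha(\nu)$ for $|\alpha|\le2n$. □

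*Proof.* Let $\mu'$ be the part of $\mu$ carried by the escaping points. Its moments of degree at most $3n$ are bounded. For each escaping point, let $l_c$ be a coordinate that tends to infinity, and put
$$P(y)=\prod_{c\text{ escaping}}\big(1-y^{l_c}/x_c^{l_c}\big).$$
This polynomial has degree at most $n$ and vanishes at all escaping points. The coefficients of $1-P$ tend to zero. Hence $m_\alpha(\mu')=\int y^\alpha(1-P)\,d\mu'\to0$ for $|\alpha|\le2n$. ∎

*Proof of Lemma 3.3.* We first treat the single function $e^{m_1(\mu)}$ of a measure on the real line. A Laplace transform then gives the general case.

*Step 1: an algebraic identity.* Let $U$ be the finite set of all subset sums of the patterns, including $0$. For $0\le k\le n$ and $\mathbf y=(y_1,\dots,y_k)$, put
$$q_k(\mathbf y,z)=\prod_{i=1}^k(z-y_i),\qquad \chi_k(t,\mathbf y)=\prod_{\mathbf u\in U^k}(t-\mathbf u\cdot\mathbf y).$$
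The integrals $\int q_k(\mathbf y,z)z^j\,d\mu(z)$, for $0\le j<n$, are polynomials in $\mathbf y$ and in the moments of degree less than $2n$.

Suppose that they all vanish at a limit $(\bar m,\mathbf y)$ of pairs consisting of the moments of a $\mathcal W$-measure on $\mathbb C$ and a point of $\mathbb C^k$. Let $\nu$ be given by Lemma A.1. The measure $q_k(\mathbf y,\cdot)\nu$ has at most $n$ atoms, and its first $n$ moments vanish. By the Vandermonde determinant, it is zero. Thus $\nu$ is carried by the points $y_i$, and its masses lie in $U$. It follows that $\chi_k(\bar m_1,\mathbf y)=0$. By (N), for all $\mathcal W$-measures on $\mathbb R$ and all real $\mathbf y$,
$$\chi_k(m_1(\mu),\mathbf y)^N=\sum_{j<n}R_j\big(\mathbf y,\mathbf m_{3n}(\mu)\big)\int q_k(\mathbf y,z)z^j\,d\mu(z).\tag{A.1}$$

*Step 2: the exponential.* Let $\mathcal E$ consist of the finite sums of functions $P(\boldsymbol\xi)\int e^{\mathbf v\cdot\boldsymbol\xi}\,d\kappa(\mathbf v)$, in any number of variables. Here $P$ is a polynomial and $\kappa$ is a finite signed measure of compact support. These functions are Laplace transforms of compactly supported distributions.

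If $K(t,\mathbf y)\in\mathcal E$ and $\ell$ is a real linear form in $\mathbf y$, then
$$K(t,\mathbf y)=K(\ell,\mathbf y)+(t-\ell)\int_0^1\partial_tK\big(\tau t+(1-\tau)\ell,\mathbf y\big)\,d\tau .$$
Both $K(\ell,\mathbf y)$ and the integral belong to $\mathcal E$. Repeating this over the linear factors of $\chi_k^N$ gives $K=K'+\chi_k^NK''$, where $K''\in\mathcal E$ and $K'$ is a polynomial in $t$ with coefficients in $\mathcal E$.

Let $\mathcal A$ be the span of the functions $\int K(y_1,\dots,y_r)\,d\mu^r$, with $K\in\mathcal E$, restricted to $\mathcal W$-measures on $\mathbb R$. Let $\mathcal B_k$ be the span of the restrictions of the functions
$$\int\prod_{1\le i<j\le k}(y_j-y_i)\;K\big(m_1(\mu),y_1,\dots,y_r\big)\,d\mu^r,\qquad r\ge k,\quad K\in\mathcal E.$$
Both spaces are closed under multiplication by moments, since a moment contributes one more integration.

In a generator of $\mathcal B_k$ with $k\le n$, write $K=K'+\chi_k^NK''$. The part coming from $K'$ lies in $\mathcal A$. By (A.1), the other part lies in $\mathcal B_{k+1}$, with $z$ as the new $(k+1)$th variable. Hence $\mathcal B_k\subseteq\mathcal A+\mathcal B_{k+1}$. Now $e^{m_1}\in\mathcal B_0$, and $\mathcal B_{n+1}=0$ because $\mu$ has at most $n$ atoms. Therefore $e^{m_1}\in\mathcal A$.

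*Step 3: arbitrary oracle components.* Step 2 provides finitely many compactly supported distributions $\kappa_r$ on $\mathbb R^r$ such that
$$e^{\mathbf w\cdot\mathbf x}=\sum_r\sum_{\mathbf c=(c_1,\dots,c_r)}w_{c_1}\cdots w_{c_r}\big\langle\kappa_r(\mathbf v),e^{(\mathbf c_*\mathbf v)\cdot\mathbf x}\big\rangle$$
for every $\mathbf w\in\mathcal W$ and every real vector $\mathbf x$ of the same length. Here $(\mathbf c_*\mathbf v)_c=\sum_{i:\,c_i=c}v_i$.

A compactly supported distribution is determined by its Laplace transform. So the identity persists when the exponential $\mathbf w'\mapsto e^{\mathbf w'\cdot\mathbf x}$ is replaced by any smooth function of $\mathbf w'$. Apply it to $\mathbf w'\mapsto\hat f(x;\mathbf w',\mathbf x)$, where $\mathbf x$ is now a list of states in $\mathbb X$. The defining properties of an oracle component give
$$\hat f(x;\mathbf c_*\mathbf v,\mathbf x)=\hat f\big(x;\mathbf v,(x_{c_1},\dots,x_{c_r})\big).$$
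We conclude that $\hat f(x;\mu)=\sum_r\int K_r(x;\mathbf y)\,d\mu^r$ on $\mathcal W$-measures, with the smooth kernels $K_r(x;\mathbf y)=\langle\kappa_r(\mathbf v),\hat f(x;\mathbf v,\mathbf y)\rangle$. ∎

*Proof of Lemma 3.4.* Let $\mathcal K_0$ be the space of smooth functions of $(m,y_1,\dots,y_s,\theta)$ that vanish when $(m,y_1,\dots,y_s)\in V$. For $j\ge1$, let $\mathcal K_j$ be the space of smooth functions that are polynomials in $y_j$ of degree at most $E$, where $E$ is chosen in Step 1. Each of these spaces is closed in $C^\infty$ and stable under multiplication by smooth functions of $m$. Put $\mathcal K=\mathcal K_0+\dots+\mathcal K_s$.

Let $\Sigma_k$ be the set of vectors $\mathbf m_{3n}(\mu)$ of $\mathcal W$-measures on $[-1,1]^d$ with at most $k$ atoms, and put $\Sigma_{-1}=\emptyset$. These sets are compact and semialgebraic. A function is *flat over* a set of values of $m$ if it is flat at all points with such an $m$. We prove the following claim for $0\le k\le n$:

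> A smooth function flat over $\Sigma_{k-1}$ differs from an element of $\mathcal K$ by a function flat over $\Sigma_k$.

The lemma follows by induction, since a function flat over $\Sigma_n$ belongs to $\mathcal K_0$.

*Step 1: relations on $V$.* For a measure on $\mathbb C^d$ with at most $n$ atoms, the rank of the matrix $(m_{\alpha+\alpha'})_{|\alpha|,|\alpha'|\le n}$ equals the number of atoms. Indeed, this matrix is $W^{\top}\Lambda W$, where $\Lambda$ is the diagonal matrix of the masses and the evaluation matrix $W$ has full row rank. Let $\rho=(\rho_i)$ be the list of its minors of size $k+1$. They vanish on $\Sigma_k$.

Put $\Delta(z_1,\dots,z_k)=\prod_{i<j}\sum_l(z_i^l-z_j^l)^2$, and define
$$Q^l(t;m)=\int\Delta(z_1,\dots,z_k)\prod_{i=1}^k(t-z_i^l)\,d\mu^k,\qquad h(m)=\int\Delta\,d\mu^k .$$
After expanding the integrands, we regard these as polynomials in $t$ and in the moments of degree less than $2n$. The coefficient of $t^k$ in $Q^l$ is $h$.

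If $\mu$ has fewer than $k$ atoms, then $Q^l=0$. If it has exactly $k$ atoms $z_1,\dots,z_k$, then $Q^l=h\prod_i(t-z_i^l)$, and $h\neq0$ when the atoms are real. For $k=0$ we have $Q^l=h=1$. Set
$$\omega_j^l=Q^l(y_j^l;m)\prod_{i<j}(y_j^l-y_i^l),\qquad 1\le j\le s,\quad 1\le l\le d.$$

Let $V_{\mathbb C}$ be defined as $V$ is, but with the points $x_c$ ranging over $\mathbb C^d$. Consider a point $(\bar m,y_1,\dots,y_s)$ of its closure at which $\rho=0$. Apply Lemma A.1 to a sequence converging to it. The measure $\nu$ has at most $k$ atoms. After passing to a further subsequence, each $y_j$ is one of the limits $\bar x_c$.

Suppose that some product $\omega_1^{l_1}\cdots\omega_s^{l_s}$ is nonzero at this point. Then the $y_j$ are distinct, and none is an atom of $\nu$. The sets $\{c:\bar x_c=y_j\}$ are therefore $\zeta+1$ disjoint nonempty sets of total weight zero, contrary to the definition of $\zeta$. By (N), there is an $N$ such that
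$$\big(\omega_1^{l_1}\cdots\omega_s^{l_s}\big)^N=\sum_iR_{\mathbf l,i}\,\rho_i\quad\text{on }V\tag{A.2}$$
for all $\mathbf l=(l_1,\dots,l_s)$, with real polynomials $R_{\mathbf l,i}$. We take the same $N$ for all $k$ and put $E=dN(n+s)$.

*Step 2: localization.* Let $C$ be the set of those $m$ for which some coefficient of some $Q^l$ has modulus at least $2^{k+1}|h(m)|$. This set is closed and semialgebraic, and it contains the zeros of $h$. A monic polynomial with $k$ roots in $[-1,1]$ has coefficients of modulus at most $2^k$. Hence $C\cap\Sigma_k=\Sigma_{k-1}$.

By (Ł), it suffices to prove the claim for $K$ in the space $\mathcal S$ of smooth functions flat over $C$.

*Step 3: division.* Off $C$, the expression $h^{-N}(\omega_j^l)^N$ is a monic polynomial in $y_j^l$ of degree $N(k+j-1)$. Its coefficients do not involve $y_j$. They are bounded off $C$ when $y_1,\dots,y_{j-1}$ are bounded. Substituting them into (M) gives, for $K\in\mathcal S$ and $m\notin C$,
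$$K=(\omega_j^l)^NK'+K'',\tag{A.3}$$
where $K''$ is a polynomial in $y_j^l$ of degree less than $N(k+j-1)$.

Extend $K'$ and $K''$ by zero over $C$. They then belong to $\mathcal S$. To see this, note that the quotient and remainder in (M) are flat over $C$ before the substitution, by linearity and continuity. After the substitution, each derivative of $K'$ or $K''$ is a finite sum of derivatives of these flat functions, evaluated at locally bounded arguments and multiplied by polynomials and powers of $1/h$. By (Ł), it tends to zero faster than every power of $\operatorname{dist}(m,C)$, locally uniformly.

By linearity, the division also preserves polynomial dependence, and the degree, in the other coordinates of $y_j$. Applying (A.3) to the successive remainders for $l=1,\dots,d$ therefore gives
$$\mathcal S\subseteq\mathcal K_j+\sum_l(\omega_j^l)^N\mathcal S .$$
Use this for $j=1$, then for $j=2$ on the quotients, and so on. Multiplication by $\omega_i^l$ preserves $\mathcal K_j$ when $i<j$. Hence
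$$\mathcal S\subseteq\mathcal K+\sum_{\mathbf l}\big(\omega_1^{l_1}\cdots\omega_s^{l_s}\big)^N\mathcal S\subseteq\mathcal K+\sum_i\rho_i\,\mathcal S,\tag{A.4}$$
where the second inclusion follows from (A.2).

*Step 4: summation.* Let $K\in\mathcal S$. Iterating (A.4) produces functions $A_{j,\gamma}\in\mathcal K_j$, indexed by multi-indexes $\gamma$, such that for every $p$
$$K-\sum_{|\gamma|<p}\rho^\gamma\sum_{j=0}^sA_{j,\gamma}\in\sum_{|\gamma|=p}\rho^\gamma\mathcal S.\tag{A.5}$$
We sum this formal series as in Borel's lemma. Let $\vartheta$ be a smooth compactly supported function equal to $1$ near the origin, and put
$$A_j=\sum_\gamma\rho^\gamma\,\vartheta(\rho/\varepsilon_\gamma)\,A_{j,\gamma}.$$
For $\gamma\ne0$, the term of index $\gamma$ has $C^{|\gamma|-1}$ norm $O(\varepsilon_\gamma)$ on the ball of radius $|\gamma|$. Choose $\varepsilon_\gamma>0$ so that this norm is at most $2^{-|\gamma|}$ for every $j$. The series then converges in $C^\infty$, and $A_j\in\mathcal K_j$.

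Each cutoff equals $1$ near $\{\rho=0\}$, and the terms with $|\gamma|\ge p$ vanish there to order $p$. By (A.5), $K-\sum_jA_j$ is flat over $\{\rho=0\}$, which contains $\Sigma_k$. This proves the claim and the lemma. ∎
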